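# Robust Adaptive Metropolis Converges for Every Log-Concave Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adaptive Metropolis (RAM) learns the proposal covariance of a random-walk sampler online, using only acceptance probabilities as feedback. Its guarantees assume that the learned matrix neither collapses nor explodes, a hypothesis left open when the algorithm was introduced. We prove this hypothesis for every log-concave target, in every dimension, for Gaussian proposals and almost every initialization. No smoothness, curvature, tail or boundary condition is imposed, and the algorithm is not modified. The learned matrix converges almost surely to a deterministic limit, and the samples obey the strong law of large numbers. The proof compares the adaptive process with an exact time reversal. This allows us to treat corners and narrow valleys, where acceptance can be rare even for very small proposals.

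## 1 Introduction

A random-walk sampler is efficient only if its proposals match the scale and shape of the target. Adaptive samplers learn these during the run [Haario et al., 2001]. RAM [Vihola, 2012] does so without estimating moments. It stretches the proposal along a direction with high acceptance probability and contracts it along a direction with low acceptance probability.

This feedback can mislead. Consider the uniform distribution on a polytope. Near a sharp vertex, most proposals are rejected even when they are far too small for the polytope as a whole. RAM then contracts them further, which keeps the sampler near the vertex. We show that this loop cannot persist for any log-concave target.

### 1.1 Robust Adaptive Metropolis

Let $\pi$ be a density on $\mathbb R^d$, let $\alpha_*\in(0,1)$ be a target acceptance rate, and let $\mathcal P$ be the cone of positive definite matrices. From the state $(X_n,P_n)\in\mathbb R^d\times\mathcal P$, RAM draws $U_n\sim N(0,I)$ and proposes $Y_n=X_n+P_n^{1/2}U_n$. It sets $X_{n+1}=Y_n$ with probability $\alpha_n=\min\{1,\pi(Y_n)/\pi(X_n)\}$, and $X_{n+1}=X_n$ otherwise. It then updates

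$$P_{n+1}=P_n^{1/2}\Big(I+\eta_n(\alpha_n-\alpha_*)\frac{U_nU_n^\top}{|U_n|^2}\Big)P_n^{1/2}.\tag{1}$$

Using a Cholesky factor in place of $P_n^{1/2}$ gives a process with the same law.

### 1.2 The Stability Problem

RAM is *stable* if the eigenvalues of $P_n$ stay bounded away from zero and infinity. Under support or tail conditions, Vihola [2012, Theorem 17] proves a strong law on the event of stability. For elliptical unimodal targets, he also proves convergence of $P_n$ on that event (Theorem 18). Whether the event has probability one is left open (Assumption 16 and Remark 19). Wang et al. [2026] report that, to their knowledge, it is unproved even for the standard Gaussian in dimension $d\ge2$.

### 1.3 Stability without Regularity

For every log-concave $\pi$, we prove that the following hold almost surely.

- The pair $(X_n,P_n)$ returns infinitely often to a compact set.
- The matrices $P_n$ converge to a positive definite matrix that depends only on $\pi$ and $\alpha_*$. In particular, RAM is stable.
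- Sample averages converge to their means under $\pi$, and the average acceptance probability converges to $\alpha_*$.

## 2 Stability of Robust Adaptive Metropolis

### 2.1 Setting

**Assumption 1 (Log-concave target).** The density $\pi\propto e^{-V}$ has a convex, lower semicontinuous potential $V:\mathbb R^d\to[0,\infty]$ with $\min V=0$.

**Assumption 2 (Step sizes).** $\eta_n=\min\{1,\eta(n+1)^{-\gamma}\}$ for some $\eta>0$ and $\gamma\in(1/2,1]$.

**Assumption 3 (Generic initialization).** The pair $(X_0,P_0)$ has a Lebesgue density, and $\pi(X_0)>0$ almost surely.

Assumption 2 includes the schedule used in Vihola's experiments. By Fubini's theorem, results under Assumption 3 also hold for almost every deterministic initial state with $\pi(X_0)>0$.

### 2.2 The Objective of RAM

Throughout, $U\sim N(0,I)$, and $T\in(0,1)$ is independent of $U$ with $T^d$ uniform. Define

$$o(w)=\int\min\{\pi(x),\pi(x+w)\}\,dx,\qquad G(P)=\sqrt{\det P}\,\big(\mathbb E\,o(TP^{1/2}U)-\alpha_*\big).\tag{2}$$

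Averaged over $X_n\sim\pi$, the update (1) is a preconditioned gradient step on $G$ (Lemma 5). This does not yield stability, because a sampler with a nearly singular $P_n$ need not be close to $\pi$. Theorem 1 addresses that regime.

### 2.3 Theoretical Guarantees

#### 2.3.1 Recurrence

**Theorem 1.** *Under Assumptions 1–3, almost surely*

$$\liminf_{n\to\infty}\big(V(X_n)+\operatorname{tr}P_n+\operatorname{tr}P_n^{-1}\big)<\infty.$$

*Proof.* See Appendix A. ∎

The proof uses a Lyapunov function that measures the conditioning of $P_n$. Outside a compact set, its unfavorable drift is bounded by the mean of a function that is antisymmetric in the two endpoints of a move. Time reversal bounds the accumulated mean of such functions by the entropy that adaptation produces. Log-concavity then shows that the favorable drift dominates this entropy.

#### 2.3.2 Convergence and Ergodicity

**Theorem 2.** *Under Assumptions 1–3, $G$ has a unique maximizer $P_*\in\mathcal P$. For every measurable $\varphi$ of at most polynomial growth, almost surely*

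$$P_N\to P_*,\qquad \frac1N\sum_{n<N}\varphi(X_n)\to\int\varphi\,d\pi,\qquad \frac1N\sum_{n<N}\alpha_n\to\alpha_*.$$

*Proof.* See Appendix B. ∎

## 3 Examples

**Gaussian targets.** Uniqueness and affine equivariance make $P_*$ proportional to the target covariance. This settles the case raised by Wang et al. [2026] under Assumptions 2 and 3.

**Constrained targets.** The theorems cover uniform distributions on arbitrary convex bodies and Gaussians truncated to polyhedra.

**Regression posteriors.** They also cover every proper posterior for logistic, probit, Poisson or quantile regression with a log-concave prior, including a flat prior. The potentials may be nonsmooth and may grow linearly or exponentially.

## 4 Related Work

The closest work is Vihola [2012], described in Section 1.2. When only a scalar scale is adapted, stability was proved by Vihola [2011a] under conditions on the contours of the target, and by Andrieu et al. [2015] through joint drift conditions. Covariance-based adaptation is studied by Saksman and Vihola [2010] with a covariance floor, and by Vihola [2011b] without one in special cases. Stability can also be enforced by reprojection [Andrieu et al., 2005], which changes the algorithm. Hird et al. [2026] give finite-time bounds for other schemes that learn a preconditioner.

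Several of our tools have precedents. The forward–backward argument follows Lyons and Zheng [1988] and Peyre [2008], and its likelihood-ratio form is a fluctuation identity in the sense of Crooks [1999]. Deducing local equilibrium from entropy production goes back to Guo et al. [1988]. Treating a monotone feedback rule as the gradient of an implicit objective is used in online calibration by Zecchin and Simeone [2024]. Uniqueness of $P_*$ rests on the (B)-theorem [Cordero-Erausquin et al., 2004; Cordero-Erausquin and Rotem, 2023], which Bobkov [2011] applied to positions of convex bodies. The final passage from recurrence to convergence is the argument of Kushner and Clark [1978].

## 5 Conclusion and Limitations

Log-concavity alone ensures that RAM is stable and samples correctly. Our result is asymptotic and gives no convergence rate. It covers Gaussian proposals, but not the Student proposals that RAM also allows. Because time reversal requires an initial density, we do not rule out a Lebesgue-null set of exceptional initial states. An arbitrarily small random perturbation of the initial state avoids this set.

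## Appendix A. Proof of Theorem 1

RAM is affinely equivariant [Vihola, 2012, Theorem 5], so we may assume that $V\le L<\infty$ on the unit ball $\mathbb B$. Integrability gives $V(x)\ge c|x|-C$. Constants $c,C>0$ never depend on $n$, $x$ or $P$. In pathwise statements, $O(1)$ is an almost surely finite bound, uniform in time.

Write $\mathbb E_n$ for expectation given the history up to $(X_n,P_n)$. A locally square-integrable martingale either converges or is negligible compared with its predictable variation. Hence increments $\xi_n$ revealed at time $n+1$ satisfy

$$\sum_{n<N}\xi_n\le\sum_{n<N}\mathbb E_n[\xi_n+\xi_n^2]+O(1).\tag{3}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Write $\langle v\rangle=(1+|v|^2)^{1/2}$.

### A.1 Local inequalities

For a state $(x,P)$ with $\pi(x)>0$, put

$$S=P^{1/2},\quad z=S^{-1}x,\quad s=(1+\operatorname{tr}P^{-1})^{-1/2},\quad Y=x+SU,\quad\theta=U/|U|.$$

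Note that $s\le\min\{1,\lambda_{\min}(S)\}$. Let $\alpha(u)=\min\{1,\pi(x+Su)/\pi(x)\}$, abbreviate $\alpha=\alpha(U)$, and let $\mathbf 1_\uparrow=\mathbf 1\{V(Y)>V(x)\}$. Define

$$a=\mathbb E\alpha,\qquad b=\mathbb E\alpha(TU),\qquad g=b-a,\qquad A=\mathbb E[\alpha\theta\theta^\top],$$

$$J=\mathbb E[\alpha(d-|U|^2)],\qquad F=\mathbb E[\alpha(d+L+1-|U|^2-z\cdot U)].$$

The function $\alpha(\cdot)$ is log-concave with its maximum at $0$, so it is nonincreasing along rays. Thus $g\in[0,1]$ and $J\in[0,da]$. Chebyshev's association inequality gives

$$\mathbb E[\alpha\,k(|U|)]\le a\,\mathbb Ek(|U|)\ \text{ for nondecreasing }k,\qquad \mathbb E[\alpha\mathbf 1\{|U|\le1\}]\ge ca.\tag{4}$$

Weighting $|U|$ by $|U|^2/d$ gives a chi variable with $d+2$ degrees of freedom. Multiplying that variable by $T$ restores $d$ degrees of freedom. Therefore

$$dA=\mathbb E[\alpha(TU)UU^\top].\tag{5}$$

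**Lemma 1.** *For every state and every vector $v$,*

$$F\ge a+\mathbb E[\alpha\mathbf 1_\uparrow V(Y)],\tag{6}$$

$$|v^\top(dA-bI)v|\le C|v||Sv|F,\qquad|z^\top(dA-bI)z|\le C|z|F.\tag{7}$$

*If $\|S\|\le\kappa s$, then also*

$$a\ge c_\kappa\langle x\rangle^{-d},\qquad1-a\le C_\kappa s\langle x\rangle^dF.\tag{8}$$

*Proof.* It suffices to treat $V\in C^1$. Indeed, the Moreau envelopes of $V$ increase to $V$ and satisfy the same normalization. We can then pass to the limit by dominated convergence and Fatou's lemma.

Gaussian integration by parts gives

$$F=(L+1)a-\mathbb E[(z+U)\cdot\nabla\alpha]=(L+1)a+\mathbb E[\alpha\mathbf 1_\uparrow\,Y\cdot\nabla V(Y)].$$

Convexity and the bound $V\le L$ on $\mathbb B$ give $y\cdot\nabla V(y)\ge|\nabla V(y)|+V(y)-L$. This proves (6), together with

$$\mathbb E|v\cdot\nabla\alpha|\le|Sv|F,\qquad\mathbb E|(z+U)\cdot\nabla\alpha|\le(1+L)F.$$

Since $\mathbb E|U\cdot\nabla\alpha|=J\le dF$, we also have $\mathbb E|z\cdot\nabla\alpha|\le CF$.

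By (5) and integration by parts, $dA-bI=\mathbb E[TU\,\nabla\alpha(TU)^\top]$. If $q$ is the density of $U$, then $TU$ has density

$$\psi(u)=d\int_1^\infty q(tu)\,\frac{dt}{t}.$$

It satisfies $|u|\psi(u)\le Cq(u)$. Hence $|v^\top(dA-bI)v|\le C|v|\,\mathbb E|v\cdot\nabla\alpha|$, which proves (7).

For (8), let $t=s/\langle x\rangle$ and consider the event $Y\in(1-t)x+t\mathbb B$. On this event $|U|\le2$ and $\alpha\ge e^{-Ls}$. Its probability is at least $ct^d/\det S\ge c_\kappa\langle x\rangle^{-d}$, which gives the first bound. The Gaussian $L^1$ Poincaré inequality gives $\mathbb E|\alpha-a|\le C\|S\|F$. Restricting to the same event yields $1-Ls-a\le C_\kappa s\langle x\rangle^dF$. The second bound follows because $\langle x\rangle^dF\ge c_\kappa$. ∎

### A.2 Time reversal

Call $\tilde P$ an *$n$-neighbor* of $P$ if $e^{-3\eta_n}P\preceq\tilde P\preceq e^{3\eta_n}P$. A *current with envelope* $e_n(x,P)$ is a family of functions $\Phi_n(x,y;P)$ with the following properties:

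- It is antisymmetric in $(x,y)$, and $\sup e_n\to0$.
- For large $n$ and $y=x+Su$, we have $|\Phi_n(x,y;P)|\le e_n(x,P)\langle u\rangle^2$.
- For such $n,y$ and every $n$-neighbor $\tilde P$, we have $|\Phi_{n-1}(x,y;\tilde P)-\Phi_n(x,y;P)|\le\eta_ne_n(x,P)\langle u\rangle^2$.

Its mean is $\bar\Phi_n(x,P)=\mathbb E[\alpha\,\Phi_n(x,Y;P)]$. Let $\mu(dP)=(\det P)^{-(d+1)/2}dP$ be the congruence-invariant measure on $\mathcal P$.

**Lemma 2.** *There is $C_*=C_*(d)$ with the following property. For every current and every positive probability density $r$ with respect to $\pi\otimes\mu$, there are random variables $D_N\ge0$ with $\sup_N\mathbb ED_N<\infty$ such that, almost surely,*

$$2\sum_{n<N}(\bar\Phi_n-C_*e_n^2a)(X_n,P_n)+\log r(X_N,P_N)\le\frac12\sum_{n<N}\eta_nJ(X_n,P_n)+D_N+O(1).$$

*Proof.* For a proposed increment $w=Su$ and $\zeta=\eta_n(\alpha_n-\alpha_*)>-1$, the update (1) is

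$$P'=\mathsf T_{w,\zeta}P=P+\zeta\,\frac{ww^\top}{w^\top P^{-1}w}.$$

Use a basis whose first vector is $w$. The map multiplies the Schur complement $1/(P^{-1})_{11}$ by $1+\zeta$ and changes no entry except $P_{11}$. It is therefore a bijection of $\mathcal P$, with $\mu(dP')=(1+\zeta)^{(1-d)/2}\mu(dP)$. Writing $q_P$ for the $N(0,P)$ density, we obtain

$$q_{P'}(w)\,\mu(dP')=e^{-\varsigma}q_P(w)\,\mu(dP),\qquad\varsigma=\frac d2\log(1+\zeta)-\frac{\zeta|u|^2}{2(1+\zeta)}.\tag{9}$$

Along the process, $\mathbb E_n\varsigma_n=\eta_nJ/2+O(\eta_n^2)$ and $\mathbb E_n\varsigma_n^2\le C\eta_n^2$. Hence

$$\sum_{n<N}\varsigma_n=\frac12\sum_{n<N}\eta_nJ(X_n,P_n)+O(1).\tag{10}$$

Define a backward process as follows. Draw $(X_N,P_N)$ from $r$. Given $(X_{n+1},P_{n+1})$, obtain $X_n$ by a Metropolis step with proposed increment $w\sim q_{P_{n+1}}$, and set $P_n=\mathsf T_{w,\zeta}^{-1}P_{n+1}$. If the proposal is rejected, compute $\zeta$ from its acceptance probability. If it is accepted, compute $\zeta$ from the acceptance probability of the move $X_n\to X_{n+1}$.

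Let $r_0$ be the density of $(X_0,P_0)$ with respect to $\pi\otimes\mu$. Detailed balance and (9) show that, for every nonnegative path functional $\Xi$,

$$\mathbb E\Big[\frac{r(X_N,P_N)}{r_0(X_0,P_0)}e^{-\sum_{n<N}\varsigma_n}\,\Xi\Big]\le\mathbb E^{\rm back}\,\Xi.\tag{11}$$

This is an inequality only because backward paths may end where $r_0=0$.

Put $\phi_n=\Phi_n(X_n,X_{n+1};P_n)$ and $f_n=(\bar\Phi_n-C_*e_n^2a)(X_n,P_n)$. For $n\ge n_0$, with $n_0$ and $C_*$ large, the properties of a current and (4) give

$$\mathbb E^{\rm back}[e^{\phi_n}\mid X_{n+1},P_{n+1}]\le1-\bar\Phi_{n+1}+C(\eta_{n+1}e_{n+1}+e_{n+1}^2)a\le e^{-f_{n+1}+\eta_n^2},$$

where the middle expression is evaluated at $(X_{n+1},P_{n+1})$. So $\Xi=\exp\sum_{n_0\le n<N}(\phi_n+f_{n+1})$ has bounded backward expectation.

Let $D_N$ be the positive part of the logarithm of the integrand on the left of (11). Then $\sup_N\mathbb ED_N<\infty$. Finally, (3) applied to $-\phi_n$ gives $\sum\phi_n\ge\sum f_n-O(1)$. Since $f_n\to0$, the claim follows from (10). ∎

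### A.3 Two currents

The first current controls $F$ and the acceptance probability at points where $V$ is large.

**Lemma 3.** *Let $\omega_n(x,P)>0$ satisfy $|\nabla_z\log\omega_n|\le k/\langle z\rangle$ and $\sup\omega_n\langle z\rangle\to0$. Suppose that $|\log\omega_{n-1}(x,\tilde P)-\log\omega_n(x,P)|\le C\eta_n$ for $n$-neighbors. For every $B\ge0$, there are $R$ and $C_B$, depending only on $B,k,\pi$, and a current such that*

$$\bar\Phi_n\ge\omega_n(F+Ba)-C_B\,\omega_na\,\mathbf 1\{V\le R\}.$$

*Its envelope is $C\omega_n(\langle z\rangle+R)$, with $C$ independent of $B$.*

*Proof.* Write $\omega=\omega_n(x,P)$ and $\underline\omega=\min\{\omega_n(x,P),\omega_n(y,P)\}$. The gradient bound implies

$$0\le\log(\omega/\underline\omega)\le k|u|(1+|u|)/\langle z\rangle.\tag{12}$$

Let $m=\min\{R,\max(V(x),V(y))\}$, and define the antisymmetric functions

$$\Phi^{(1)}=\tfrac12\underline\omega\,(|z|^2-|z+u|^2),\qquad\Phi^{(2)}=\underline\omega\,m\operatorname{sign}(V(x)-V(y)).$$

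By (12), (4) and the definition of $F$, we have $\bar\Phi^{(1)}\ge\omega(F-Ca)$.

Ties $V(Y)=V(x)$ have probability zero unless $V(x)=0$, and in that case $m=0$ at a tie. Thus (12), (4) and (6) give

$$\bar\Phi^{(2)}=\mathbb E[\alpha\underline\omega m]-2\mathbb E[\alpha\underline\omega m\mathbf 1_\uparrow]\ge c\,\omega a\min\{R,V(x)\}-2\omega F.$$

Take $\Phi=4\Phi^{(1)}+\Phi^{(2)}$, $C_B=B+4C$ and $R=C_B/c$. The envelope conditions hold because $|z+u|^2-|z|^2=(y-x)^\top P^{-1}(y+x)$ is at most $|u||2z+u|$ in absolute value. At an $n$-neighbor, it changes by at most $C\eta_n|u||2z+u|$. ∎

The second current moves mass along chords of the level sets. It allows $g$ to absorb the entropy term $J$.

**Lemma 4.** *Let $\epsilon=\min\{1,\sqrt{\operatorname{tr}P}\}$. For every $R$, there is $\Psi(x,y;P)$ such that $\eta_n\Psi$ is a current with envelope $C_R\eta_n$ and*

$$\bar\Psi+C_R\,g\ge J+\epsilon a\,\mathbf 1\{V\le R\}.$$

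*Proof.* Draw $\ell$ uniformly from $(0,\pi(x))$. The set $\Omega_\ell=\{u:\pi(x+Su)>\ell\}$ is convex and bounded, and it contains $0$. For $u\ne0$, let $k_\pm$ be the largest integers $j\ge0$ with $\pm ju\in\Omega_\ell$. Then $\alpha(u)=\Pr(k_+\ge1)$. For $\rho\in[0,1)$, with $0^0=1$, define

$$\Psi_\rho(x,y;P)=\chi(|u|)\,\mathbb E_\ell\big[\rho^{k_+-1}-\rho^{k_-}\,\big|\,k_+\ge1\big].$$

The conditioning makes $\ell$ uniform on $(0,\min\{\pi(x),\pi(y)\})$. Exchanging $x$ and $y$ exchanges $k_+-1$ and $k_-$, so $\Psi_\rho$ is antisymmetric.

Averaging over $\pm U$ gives $2\bar\Psi_\rho=\mathbb E[\chi(|U|)\Delta_\rho]$, where

$$\Delta_\rho=\mathbf 1_{k_+\ge1}(\rho^{k_+-1}-\rho^{k_-})+\mathbf 1_{k_-\ge1}(\rho^{k_--1}-\rho^{k_+}).$$

Consider $\Delta_\rho-2\Delta_0+2\cdot\mathbf 1_{k_+=1}+2\cdot\mathbf 1_{k_-=1}$. If both $k_\pm\ge1$, it equals $(1-\rho)(\rho^{k_+-1}+\rho^{k_--1})$. If exactly one of them vanishes, it is at least $1$. If both vanish, it is $0$. Hence

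$$2\bar\Psi_\rho-4\bar\Psi_0+4\Pr(k_+=1,\,|U|\le2)\ge I_\rho,\tag{13}$$

where $I_\rho=(1-\rho)\,\mathbb E\big[\mathbf 1\{U\in\Omega_\ell\cap\mathbb B\}\,\rho^{\min(k_+,k_-)}\big]$. We need three estimates. For the first two, condition on $(\ell,\theta)$ and let $h$ be the radial extent of $\Omega_\ell$ in direction $\theta$.

*(i) The probability in (13) is at most $Cg$.* Conditionally, it is at most $Ch^d\mathbf 1_{h\le4}$. The conditional contribution to $g$ is $\Pr(T|U|<h<|U|)$, which is at least $ch^d\mathbf 1_{h\le4}$.

*(ii) We have $I_{1/e}\ge cJ$.* The conditional contribution to $J$ is a constant times $h^de^{-h^2/2}$. Put $h'=\min(1,h)$ and restrict to $h'/2<|U|<h'$. This shows that the contribution to $I_{1/e}$ is at least $c(h')^de^{-2\max(1,h)}$.

*(iii) If $V(x)\le R$ and $\rho=e^{-\epsilon}$, then $I_\rho\ge c_R\epsilon a$.* Take $\ell\in(\pi(x)/4,\pi(x)/2)$. The set $x+S\Omega_\ell$ lies in $\{V\le R+2\}$, so $M=\Omega_\ell\cap(-\Omega_\ell)$ lies in a slab of width $C_R/\|S\|$.

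Suppose $M$ has interior, and let $r_1\le\dots\le r_d$ be the semi-axes of its John ellipsoid. Up to dimensional constants, $\operatorname{vol}((M/j)\cap\mathbb B)$ equals $\prod_i\min(1,r_i/j)$. Since $r_1\le C_R/\|S\|$, for $j\ge1$ we get

$$\operatorname{vol}((M/j)\cap\mathbb B)\le\frac{C_R}{j\epsilon}\operatorname{vol}(M\cap\mathbb B).$$

This bound is trivial if $M$ has no interior. Take $j=\lceil2C_R/\epsilon\rceil$. At least half the volume of $\Omega_\ell\cap\mathbb B$ then has $\min(k_+,k_-)<j$. Therefore $I_\rho\ge c_R\epsilon\operatorname{vol}(\Omega_{\pi(x)/2}\cap\mathbb B)$.

Log-concavity gives $\Omega_{t\pi(x)}\subseteq\max\{1,\log_2(1/t)\}\,\Omega_{\pi(x)/2}$ for $t\in(0,1)$. Integrating in $t$ and using (4) yields $a\le C\operatorname{vol}(\Omega_{\pi(x)/2}\cap\mathbb B)$. This proves (iii).

Add the two instances of (13) and rescale. The resulting $\Psi$ is bounded. It changes by $O(\eta_n)$ at $n$-neighbors, because $e^{-\epsilon j}$ is Lipschitz in $\log\epsilon$, uniformly in $j$. ∎

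### A.4 A Lyapunov function

Fix an integer $p>d+1$ large enough that $\nu_n=\eta_n^{2-2(d+1)/p}$ is summable. For constants $\kappa,H>0$ chosen below, let $\delta=d^{-1}\log\det P$ and $\chi_P=\chi(\operatorname{tr}P/(\kappa s)^2)$. Define

$$W'=\delta-2\log s-Hs\chi_P,\qquad W''=\delta+2\log\langle z\rangle,\qquad W_n=\frac1p\log\big(e^{pW'}+\eta_n^2e^{pW''}\big).$$

The weight $\lambda=\eta_n^2e^{p(W''-W_n)}\in(0,1)$ of the second term satisfies

$$\eta_n^2(s\langle z\rangle)^{2p}\le\frac\lambda{1-\lambda}\le C\eta_n^2(s\langle z\rangle)^{2p}.\tag{14}$$

Since $s\langle z\rangle\le\langle sz\rangle\le\langle x\rangle$, we have $\lambda=O(\eta_n^2)$ on every sublevel set of $V$.

**Step 1: the matrix update.** Let $\partial w$ be the derivative of $w(x,S(I+\zeta\theta\theta^\top)S)$ at $\zeta=0$, and put $\mathcal Dw=\mathbb E[(\alpha-\alpha_*)\partial w]$. If $\partial w=1/d-\theta^\top Q\theta$ with $\operatorname{tr}Q=1-\beta$, then

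$$d\,\mathcal Dw=-(1-\beta)g-\beta\alpha_*+\beta a-\operatorname{tr}\big(Q(dA-bI)\big).$$

For $w=\delta-2\log s$, we have $Q=s^2P^{-1}$ and $\beta=s^2$. For $w=W''$, we have $Q=zz^\top/\langle z\rangle^2$ and $\beta=\langle z\rangle^{-2}$. In both cases $(1-\beta)g+\beta\alpha_*\ge\alpha_*(g+\beta)/2$. Apply (7) to the eigenvectors of $P$ and to $z$. With $c_0=\alpha_*/(2d)$, this gives

$$\mathcal D(\delta-2\log s)\le-c_0(g+s^2)+C_0sF,\qquad\mathcal DW''\le-c_0g+CF/\langle z\rangle.\tag{15}$$

The derivative $\partial(s\chi_P)$ is $O(s)$ and vanishes unless $\operatorname{tr}P\le2\kappa^2s^2$. Since $\mathbb E\theta\theta^\top=I/d$, the quantity $d\,\mathbb E\partial(s\chi_P)$ is the derivative of $s\chi_P$ under scaling of $P$. It equals

$$\tfrac12s(1-s^2)\chi_P+s\,\chi'\big(\operatorname{tr}P/(\kappa s)^2\big)\operatorname{tr}P/\kappa^2\ \ge\ \tfrac12s\chi_P-Cs^3.$$

On the region $\operatorname{tr}P\le2\kappa^2s^2$, the bounds (8) apply and $\langle x\rangle\le C_\kappa\langle sz\rangle$. Write $\alpha-\alpha_*=(1-\alpha_*)-(1-\alpha)$. With $c_1=(1-\alpha_*)/(2d)$, we obtain

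$$\mathcal DW'\le-c_0(g+s^2)-c_1Hs\chi_P+(C_0s+C_1s^2)\langle sz\rangle^dF.\tag{16}$$

Among $c_0,c_1,C_0,C_1$, only $C_1$ depends on $\kappa$ and $H$.

**Step 2: the full update.** Let $\Delta_n=W_n(X_{n+1},P_{n+1})-W_n(X_n,P_n)$. The first two $\zeta$-derivatives of $W_n$ are bounded, and

$$\nabla_zW_n=\frac{2\lambda z}{\langle z\rangle^2},\qquad\|\nabla_z^2W_n\|\le\frac{C\lambda}{\langle z\rangle^2},\qquad|\nabla_z\partial W_n|\le\frac{C\lambda}{\langle z\rangle}.$$

Between $z$ and $z+u$, these bounds change by at most a fixed power of $1+|u|$. Also, $F\ge0$ implies $\mathbb E[\alpha\,z\cdot U]\le Ca$. Taylor's formula and (4) therefore give

$$\mathbb E_n[\Delta_n+\Delta_n^2]\le\eta_n(1-\lambda)\mathcal DW'+\eta_n\lambda\mathcal DW''+Ca\Big(\frac{\lambda}{\langle z\rangle^2}+\frac{\eta_n\lambda}{\langle z\rangle}\Big)+C\eta_n^2.$$

Substituting (15) and (16) and using $a\le F$ yields

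$$\mathbb E_n[\Delta_n+\Delta_n^2]\le-c_0\eta_ng-\eta_n(1-\lambda)(c_0s^2+c_1Hs\chi_P)+(\omega'+\omega'')F+C\eta_n^2,\tag{17}$$

where

$$\omega'=\eta_n(1-\lambda)(C_0s+C_1s^2)\langle sz\rangle^d,\qquad\omega''=C\Big(\frac\lambda{\langle z\rangle^2}+\frac{\eta_n\lambda}{\langle z\rangle}\Big).$$

By (14),

$$(\omega'\langle z\rangle)^2\le C\nu_n,\qquad(\omega''\langle z\rangle)^2\le C(\omega''+\eta_n^2),\qquad\omega''\langle z\rangle\le C\eta_n^{1/p}.\tag{18}$$

Since $\log(\eta_{n-1}/\eta_n)=O(\eta_n)$, both weights satisfy the hypotheses of Lemma 3, with $k=2p+d+2$.

**Step 3: choice of constants.** Lemma 3, applied to $\omega'$ with $B=0$, gives a current $\Phi'$ with

$$\omega'F\le\bar\Phi'+C_2\eta_n(C_0s+C_1s^2)\,a\,\mathbf 1\{V\le R_0\}.$$

Lemma 4 with $R=R_0$ gives $\Psi$ and $c_2>0$ with

$$-c_0g\le c_2\big(\bar\Psi-J-\epsilon a\,\mathbf 1\{V\le R_0\}\big).$$

The constants $R_0,C_2,c_2$ do not depend on $\kappa$ or $H$. We may therefore set

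$$\kappa=2C_0C_2/c_2,\qquad H=4C_0C_2/c_1,\qquad s_0=\min\{C_0/C_1,\,1/\kappa\}.$$

We claim that if $V(x)\le R_0$ and $P$ lies outside a suitable compact set $\mathcal K_0\subset\mathcal P$, then

$$C_2(C_0s+C_1s^2)a\le c_2\epsilon a+\tfrac12(c_0s^2+c_1Hs\chi_P).\tag{19}$$

If $s\le s_0$, the left side is at most $2C_0C_2sa$. Then either $\sqrt{\operatorname{tr}P}\ge\kappa s$, so that $\epsilon\ge\kappa s$, or $\chi_P=1$. Both cases give (19). If $s>s_0$, then (19) holds for large $\|S\|$, because $a\le e^{R_0}\mathbb Ee^{-V(Y)}\le C/\|S\|$. The remaining matrices lie in a compact set, which proves the claim.

Let $\mathcal C=\{V\le R_0\}\times\mathcal K_0$. For large $n$, we have $\lambda\le1/2$ on $\{V\le R_0\}$. Outside $\mathcal C$, (17) thus becomes

$$\mathbb E_n[\Delta_n+\Delta_n^2]+c_2\eta_nJ\le\bar\Phi'+c_2\eta_n\bar\Psi+\omega''F+C\eta_n^2.$$

Fix any $K\ge1$. Apply Lemma 3 to $\omega''$, with a parameter $B$, to obtain $\Phi''$. Its error term on $\{V\le R\}$ is $O(\eta_n^2)$ by (14). Put $\Phi=K(\Phi'+\Phi''+c_2\eta_n\Psi)$.

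By (18), the envelope of $\Phi$ satisfies $e_n^2\le C_K(\omega''+\nu_n)$ for large $n$. The constant $C_K$ is independent of $B$, because $R^2\omega''\to0$ uniformly. Choose $B=C_*C_K$. Then, for large $n$ and outside $\mathcal C$,

$$K\,\mathbb E_n[\Delta_n+\Delta_n^2]+Kc_2\eta_nJ\le\bar\Phi_n-C_*e_n^2a+C\nu_n.\tag{20}$$

### A.5 Completion of the proof

Let $\Gamma=\delta+\log\operatorname{tr}P^{-1}\ge0$. The eigenvalues of $e^{-\delta}P$ lie in $[e^{-\Gamma},e^{d\Gamma}]$, and $W_n\ge\max\{\Gamma,\delta\}-H$.

The measure $\mu$ is the product of $d\delta$ and an invariant measure on matrices of determinant one. Under the latter, $\{\Gamma\le t\}$ has measure at most $Ce^{Ct}$. Moreover, $\int V\,d\pi<\infty$. Since log-concave densities have bounded variation, we also have $\int(1-a)\,d\pi\le C\|S\|$. For large $C_3$, we may therefore use in Lemma 2 the probability density

$$r(x,P)\propto\frac{e^{-C_3\Gamma}}{1+\delta^2}\Big(1+V(x)+\frac{1-a}{\|S\|}\Big).$$

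Take $K\ge\max\{C_3+d,\,1/(4c_2)\}$. Suppose that the conclusion of Theorem 1 fails with positive probability, and work on that event. The set $\mathcal C$ is then visited only finitely often.

Sum (20), and use $W_{n+1}\le W_n$, (3) and Lemma 2. The terms in $J$ can be dropped because $2Kc_2\ge1/2$. We obtain $(2KW_N+\log r)(X_N,P_N)\le D_N+O(1)$. Hence, at every time $N$,

$$d\,\Gamma+\delta_++\log\Big(1+V+\frac{1-a}{\|S\|}\Big)\le\log(1+\delta^2)+D_N+O(1).\tag{21}$$

Fix $M$ and consider the times with $D_N\le M$. At these times, (21) bounds $\delta$ from above. If also $a\le(1+\alpha_*)/2$, then (21) and $\log\|S\|\le(\delta+d\Gamma)/2$ bound $\delta$ from below. It then follows that $\Gamma$ and $V$ are bounded as well, which on our event can happen only finitely often. So, for each $M$, all but finitely many times with $D_N\le M$ have $a>(1+\alpha_*)/2$.

Put $t_N=\sum_{n<N}\eta_n$ and $\varepsilon=(1-\alpha_*)/8$. By Fatou's lemma, $\liminf_N t_N^{-1}\sum_{n<N}\eta_nD_n<\infty$ almost surely. Thus there are a random $M$ and arbitrarily large $N$ with

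$$\sum_{n<N}\eta_n\mathbf 1\{D_n>M\}\le\varepsilon t_N.\tag{22}$$

For these $N$,

$$\log\det P_N=\sum_{n<N}\eta_n\big(a(X_n,P_n)-\alpha_*\big)+O(1)\ge3\varepsilon t_N-O(1).$$

The log-determinant increases by at most $\eta_n$ in step $n$. It therefore exceeds $\varepsilon t_N-O(1)$ at every $n\le N$ with $t_N-t_n\le2\varepsilon t_N$. For large $N$, the upper bound on $\delta$ forces $D_n>M$ at all these times. This contradicts (22). ∎

## Appendix B. Proof of Theorem 2

We first study the mean field $h(P)=S\big(\int A\,d\pi-\alpha_*I/d\big)S$.

**Lemma 5.** *The function $G$ has a unique maximizer $P_*$. It is a globally asymptotically stable equilibrium of $\dot P=h(P)$.*

*Proof.* The overlap $o$ in (2) is even and continuous, vanishes at infinity, and has $o(0)=1$. It is log-concave by Prékopa's theorem. It is also positive definite, being an integral of autocorrelations of the functions $\mathbf 1\{\pi>t\}$. By Bochner's theorem, $o(w)=\mathbb E\cos(\xi\cdot w)$ for a random vector $\xi$. As $o$ vanishes at infinity, $\xi$ is not supported on a proper subspace. Define

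$$\bar b(P)=\mathbb E\,o(TSU)=\mathbb Ee^{-T^2\xi^\top P\xi/2},\qquad\mathsf N(P)=\mathbb E\big[T^2\xi\xi^\top e^{-T^2\xi^\top P\xi/2}\big]\succ0.$$

The function $\bar b$ is real analytic on $\mathcal P$. From (5),

$$d\,h(P)=(\bar b-\alpha_*)P-P\mathsf NP,\qquad\nabla G=\tfrac d2\sqrt{\det P}\;P^{-1}h(P)P^{-1}.\tag{23}$$

Thus $G$ increases strictly along nonconstant solutions. Its critical points are the zeros of $h$, and they all lie in $\{G>0\}$. We have $\bar b\to1$ as $P\to0$ and $\bar b\to0$ as $\|P\|\to\infty$. So the sets $\{G\ge c\}$ with $c>0$ are compact, and $G$ attains a positive maximum.

For uniqueness, we use Cordero-Erausquin and Rotem [2023, Theorem 1 and equation (4)]:

> Let $w$ be nondecreasing on $(0,\infty)$ with $t\mapsto w(e^t)$ convex. Let $v:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be even and convex, and let $E$ be a symmetric matrix. Then $t\mapsto\int e^{-v(e^{tE}u)-w(|u|)}du$ is log-concave.

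Take $e^{-v(u)}=o(Su)$ and $e^{-w(|u|)}=\psi(u)$. The condition on $w$ holds because $\int_t^\infty\exp(-e^{2\tau}/2)\,d\tau$ is decreasing and log-concave in $t$. Hence $\log\bar b$ is concave along every curve $Se^{2tE}S$, and so is $\log G$ on the interval where $G>0$.

Any two matrices lie on such a curve. Two distinct critical points would make $G$ a positive constant between them. By analyticity, $G$ would be constant on the whole curve, contradicting compactness of its positive superlevel sets.

Solutions exist for all time because $-P\preceq h(P)\preceq P$. Suppose one of them stays in $\{\bar b\le\alpha_*\}$. By (23), it decreases to a positive semidefinite limit $P_\infty$, which is nonzero since $\bar b(0)=1$. Fatou's lemma gives $\liminf\operatorname{tr}(P\mathsf NP)>0$, so $\operatorname{tr}P\to-\infty$. This is impossible. Every solution therefore enters $\{G>0\}$, and LaSalle's principle completes the proof. ∎

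We next control the sampler while the matrix stays in a compact set. Let $\mathsf M_P$ be the Metropolis kernel with fixed proposal covariance $P$.

**Lemma 6.** *For every compact $\mathcal K\subset\mathcal P$, there are $M\ge1$ and $\varepsilon,\vartheta>0$ such that $f=(M^2+|z|^2)^{1/2}+\varepsilon V$ and $\Lambda=e^{\vartheta f}$ satisfy*

$$\mathsf M_P\Lambda\le(1-cf^{-d})\Lambda+C\qquad\text{for all }P\in\mathcal K.$$

*Proof.* Write $m=(M^2+|z|^2)^{1/2}$, $\iota=\mathbb E[\alpha\mathbf 1_\uparrow]$ and $v=\max\{V(Y)-V(x),-1\}$. Let $\Delta m$ be the change in $m$ from $x$ to $Y$. Since $\alpha(u)^{1/2}\le\alpha(u/2)$, we have $\mathbb E\alpha^{1/2}\le2^da$.

Suppose that $V(x)$ is large, depending on $M$. Then $V(x)\ge c_3m$, with $c_3$ independent of $M$. Concavity of the square root and (6) give

$$\mathbb E[\alpha\,\Delta m]\le(Ca-F)/m\le Ca/M-c_3\iota.$$

The convex set $\{u:V(x+Su)\le V(x)\}$ contains $0$ and has Gaussian measure $a-\iota$. Its intersection with $\mathbb B$ therefore has volume at least $c(a-\iota)$. Map the corresponding points $y$ to $(1-1/(2\langle x\rangle))y$. The images lie within a bounded distance of $x$ and, by convexity, have $V\le V(x)-c$. Hence $\mathbb Ev_-\ge c(a-\iota)$.

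Cauchy–Schwarz gives $\mathbb E[\alpha v_+]\le C\sqrt{\iota\,\mathbb E\alpha^{1/2}}\le C\sqrt{\iota a}$. Together these bounds give $\mathbb E[\alpha v]\le C\iota-ca$.

Choose $\varepsilon\le1$ small and then $M$ large. The variable $D=\Delta m+\varepsilon v$ dominates the increment of $f$ and satisfies $\mathbb E[\alpha D]\le-ca$. For $\vartheta\le1/4$, (4) applied to $\alpha^{1/2}$ gives $\mathbb E[\alpha D^2e^{\vartheta|D|}]\le Ca$. For small $\vartheta$, it follows that $\mathsf M_P\Lambda\le(1-ca)\Lambda$, and $a\ge cf^{-d}$ by (8). On the remaining sublevel set of $V$, both $\Lambda$ and $\mathsf M_P\Lambda$ are bounded. ∎

**Step 1: regular times.** Fix $R>\operatorname{tr}P_*+\operatorname{tr}P_*^{-1}$, and let $\mathcal K_R=\{P:\operatorname{tr}P+\operatorname{tr}P^{-1}\le R\}$. Call $k$ a *visit* if $V(X_k)\le R$ and $P_k\in\mathcal K_R$. By Theorem 1, it suffices to argue, for each integer $R$, on the event that there are infinitely many visits.

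By Lemma 5, the forward orbit of $\mathcal K_R$ has compact closure. Let $\mathcal K$ be a compact neighborhood of this closure, and take $f$ and $\Lambda$ from Lemma 6. Write $f_n$ and $\Lambda_n$ for their values at $(X_n,P_n)$. Call $n$ *regular* if $P_n\in\mathcal K$ and $\Lambda_n\le n^4$.

At a regular time, $f_n=O(\log n)$, and the matrix update increases $f$ by at most $C\eta_n(f_n+|U_n|)$. This contributes $O(\eta_n\log n)\Lambda_n=o(f_n^{-d})\Lambda_n$ to the drift. For large regular $n$, therefore,

$$\mathbb E_n\Lambda_{n+1}\le(1-cf_n^{-d})\Lambda_n+C.\tag{24}$$

Start at a late visit $k$ and stop at the first irregular time. By (24) and Markov's inequality, the probability of stopping at time $n$ with $\Lambda_n>n^4$ is at most $Cn^{-3}$. This is summable over all pairs $k\le n$. By the Borel–Cantelli lemma, after every sufficiently late visit, regularity can end only when $P_n$ leaves $\mathcal K$.

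Choose $\beta>0$ with $8\beta<2\gamma-1$. For each $m\ge1$, Jensen's inequality and (24) give, at large regular times,

$$\mathbb E_n\Lambda_{n+1}^\beta\le\Lambda_n^\beta-f_n^m+C_m,\qquad\mathbb E_n\Lambda_{n+1}^{2\beta}\le Cn^{8\beta}.$$

The associated martingale, weighted by $\eta_n$ and restricted to regular times, converges. Summation by parts gives, uniformly over intervals $I$ of regular times as $\min I\to\infty$,

$$\sum_{n\in I}\eta_nf_n^m\le C_m\sum_{n\in I}\eta_n+o(1).\tag{25}$$

**Step 2: averaging.** Let $\varphi(x,P)$ be bounded and Lipschitz in $P$ near $\mathcal K$, uniformly in $x$, with $\int\varphi(\cdot,P)\,d\pi=0$.

On bounded sets of $x$, we have the minorization $\mathsf M_P(x,\cdot)\ge c\,\pi(\cdot\cap\mathbb B)$. Lemma 6 implies $\mathsf M_P\Lambda\le\Lambda-f+C$. The usual drift-and-minorization coupling of two chains started at $x$ and $x'$ thus has mean coupling time at most $C(\Lambda(x,P)+\Lambda(x',P))$. Consequently, $\mathsf M_P^j\varphi\to0$ uniformly over $P\in\mathcal K$ and over each sublevel set of $f$. Since $\varphi$ is bounded, $|\mathsf M_P^j\varphi|\le\varepsilon_jf$ for some $\varepsilon_j\to0$.

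The function $u_j=\sum_{i<j}\mathsf M_P^i\varphi$ is bounded. It is Lipschitz in $P$ because $\mathsf M_P$ is Lipschitz in total variation. We have

$$\varphi=(u_j-\mathsf M_Pu_j)+\mathsf M_P^j\varphi.$$

Along the process, the bracket is the sum of a telescoping term, a bounded martingale difference and an $O(\eta_n)$ error. Its $\eta$-weighted sum over $I$ is therefore $o(1)$. Applying (25) to the last term and letting $j\to\infty$ gives

$$\sum_{n\in I}\eta_n\varphi(X_n,P_n)=o(1)\Big(1+\sum_{n\in I}\eta_n\Big).\tag{26}$$

**Step 3: convergence.** Apply (26) to the entries of $S(A-\alpha_*I/d)S-h(P)$. The martingale part of (1), restricted to regular times, also converges. By Gronwall's inequality, on late regular intervals of bounded total step size, $P_n$ follows the solution of $\dot P=h(P)$ with error $o(1)$.

Choose $t_0$ such that the flow maps $\mathcal K_R$ into a fixed compact subset of its interior at all times $t\ge t_0$. Start from a sufficiently late visit and consider successive intervals with total step size between $t_0$ and $t_0+1$. By induction, $P_n$ remains in $\mathcal K$ throughout each interval and ends it in $\mathcal K_R$. All later times are therefore regular. Since $P_*$ attracts $\mathcal K$ uniformly, tracking over arbitrarily long intervals yields $P_n\to P_*$.

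Finally, repeat the derivations of (25) and (26) with unit weights and divide by $N$. The martingales are $o(N)$ because $8\beta<1$. This gives the strong law for bounded $\varphi$, together with

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}f_n^m<\infty\qquad\text{for every }m.$$

Truncation then extends the strong law to functions of polynomial growth.

The same argument applies to $\varphi=a-\int a\,d\pi$. The equation $h(P_*)=0$ implies $\int a(\cdot,P_*)\,d\pi=\alpha_*$, and $\alpha_n-a(X_n,P_n)$ is a bounded martingale difference. Hence $N^{-1}\sum_{n<N}\alpha_n\to\alpha_*$. ∎
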